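# On Mini-Batch Barycenter Schemes with Fixed Step-Size: Transience under Bounded Curvature, Stability under Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate the barycenter of a distribution with unbounded support on a Hadamard manifold, Durmus, Jiménez, Moulines and Said rescale the stochastic gradient. We ask whether this is necessary. It is not with one sample per step, but with mini-batches the answer depends on the manifold. We construct a Hadamard manifold of bounded curvature, and a distribution with Gaussian tails, for which the unrescaled scheme almost surely escapes to infinity, for every step-size and every batch size $b\ge2$. On symmetric spaces, we prove instead that the gradient step satisfies the Euclidean descent inequality, with no curvature factor, from every starting point. This gives dimension-free bounds, with exponential forgetting of the initial condition and a variance divided by $b$. Under a second moment assumption, the largest step-size for which these bounds hold decreases with the batch size, at the exact order $b^{-1/2}\log b$. Finally, on symmetric spaces, a stationary distribution with finite second moment exists if and only if the step-size is less than $2$.

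## 1 INTRODUCTION

This paper is about stochastic gradient descent (SGD) for the Riemannian barycenter, or Karcher mean, of a distribution $\pi$ on a Hadamard manifold $\Theta$ with distance $\rho$. The problem is to

$$\text{find the minimizer }\theta^\star\text{ of}\quad f_\pi(\theta)=\tfrac12\int_\Theta\rho^2(\theta,x)\,\pi(\mathrm dx).\tag{1}$$

With a fixed step-size $\eta>0$ and batches of size $b$, SGD reads

$$\theta_{n+1}=\mathrm{Exp}_{\theta_n}\Big\{\frac\eta b\sum_{k=1}^b\mathrm{Exp}^{-1}_{\theta_n}\big(X^{(k)}_{n+1}\big)\Big\},\tag{2}$$

where the $X_n^{(k)}$ are independent with distribution $\pi$. We write $b=\infty$ for exact gradient descent.

In negative curvature, the Hessian of $f_\pi$ is unbounded, and the usual analyses of (2) have to be localized. Afsari et al. (2013) work in a ball containing the data and the initial point. Zhang and Sra (2016) assume that the iterates stay in a bounded set, and Wu (2026) treats mini-batches under a confinement condition. For exact gradients, Martínez-Rubio et al. (2024) prove that the iterates are bounded, but their step-size uses a smoothness constant on a ball which grows with $\rho(\theta_0,\theta^\star)$. If $\pi$ has unbounded support and $b<\infty$, localization is impossible, because the chain leaves every ball.

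Durmus et al. (2021) handle unbounded supports by changing the algorithm. They divide each sampled gradient by a factor comparable to $1+\rho(\theta_n,X')$, where $X'$ is a second sample. Under a lower curvature bound, their Theorem 13 bounds the time average of a truncated squared distance by a quantity of order $\rho(\theta_0,\theta^\star)/(n\eta)+\eta$. The proof applies equally to mini-batches, which they use to compute a reference value in their experiments.

We ask whether the rescaling is needed, or whether (2) is already stable. For $b=1$, the scheme moves along a geodesic towards the sample, and its stability follows from convexity (Sturm, 2003); see also Arnaudon et al. (2012) and Boukhateb et al. (2026). For $b\ge2$, it follows a geodesic which need not pass near any sample. Our results are the following.

1. On a certain Hadamard manifold of bounded curvature, (2) is transient for all $\eta>0$ and $2\le b<\infty$, although $\pi$ has Gaussian tails. In the generality of Durmus et al. (2021), a mini-batch scheme must therefore be modified.
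2. On symmetric spaces, we extend the inequality behind the case $b=1$ to averages in the tangent space. We deduce that
$$\mathbb E[\rho^2(\theta_n,\theta^\star)]\le(1-\eta)^n\rho^2(\theta_0,\theta^\star)+\eta\sigma^2/b,\qquad\sigma^2=2f_\pi(\theta^\star),\tag{3}$$
for a range of step-sizes which depends neither on $\theta_0$ nor on the dimension.
3. We find the order of this range. It is $1/(1+R)$ for data in a ball of radius $R$, and $b^{-1/2}\log b$ for data of unit variance.
4. On symmetric spaces, the scheme with a finite batch has the Euclidean stability range $0<\eta<2$.

The curvature-free guarantees that we know of for sums of functions avoid averaging in the tangent space. Either they treat one term at a time, or, as in Criscitiello and Kim (2025), they combine the terms through a barycenter oracle, which here is the problem to be solved. Instability at a fixed step-size is known for superlinear drifts in Euclidean space (Roberts and Tweedie, 1996), and has been studied for large steps and repulsive losses in hyperbolic space (Papamichalis, 2026). In our example the drift grows linearly, every sampled loss is strongly convex, and the step-size may be arbitrarily small.

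**Notations.** Norms of tangent vectors are written $|\cdot|$. For a distribution $\nu$ with finite second moment, set
$$h_\nu(\theta)=\int\mathrm{Exp}_\theta^{-1}(x)\,\nu(\mathrm dx)=-\mathrm{grad}f_\nu(\theta),\qquad T^\eta_\nu(\theta)=\mathrm{Exp}_\theta\{\eta h_\nu(\theta)\}.$$
Then $\theta_1=T^\eta_{\hat\pi}(\theta_0)$, where $\hat\pi$ is the empirical measure of the first batch, and $\hat\pi=\pi$ if $b=\infty$. The Markov kernel of (2) is $Q_\eta$.

## 2 TRANSIENCE UNDER CURVATURE BOUNDS

We begin with the assumptions of Durmus et al. (2021, Theorem 13).

**A1.** $\Theta$ is a Hadamard manifold with sectional curvature in $[-\kappa^2,0]$, for some $\kappa>0$.

**MD1.** $\pi$ has a finite second moment.

Our first result shows that these assumptions do not make (2) stable.

**Theorem 1.** *There exist a manifold $\Theta$ of dimension $10$ satisfying A1, and a distribution $\pi$ with a smooth positive density and $\int\exp\{c\rho^2(x,\theta^\star)\}\pi(\mathrm dx)<\infty$ for some $c>0$, with the following property. For any $\eta>0$, $2\le b<\infty$ and $\theta_0\in\Theta$,*
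$$\rho(\theta_n,\theta^\star)\to\infty\quad\text{almost surely.}$$
*In particular, $Q_\eta$ has no stationary distribution.*

The manifold is a warped product over the hyperbolic plane. Seen from a distant point, the directions leading to the data form a sheet which is exponentially thin in one direction, but polynomially wide in others. We bend this sheet by a polynomially small amount, so that an average of two of its directions typically lies off it. The corresponding geodesic turns around after a logarithmic distance, and spends the rest of the step moving away from the data. The proof is in Appendix B.

## 3 NON-ASYMPTOTIC BOUNDS ON SYMMETRIC SPACES

### 3.1 Main Results

We now strengthen A1.

**A2.** $\Theta$ satisfies A1 and is a Riemannian symmetric space.

This covers hyperbolic spaces and Siegel domains. It also covers the positive definite matrices $\mathrm{Sym}_d^+$ with the affine-invariant metric, for which one can take $\kappa^2=1/2$ for every $d$.

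**Theorem 2.** *Assume A2. Let $y\in\Theta$, $\eta>0$ and a distribution $\nu$ satisfy*
$$\Lambda_\eta(\nu,y):=\eta\int\{1+\kappa\rho(x,y)\}\,e^{2\kappa\eta\rho(x,y)}\,\nu(\mathrm dx)\le1/4 .\tag{4}$$
*Then, for every $\theta\in\Theta$,*
$$\rho^2(T_\nu^\eta(\theta),y)\le(1-\eta)\rho^2(\theta,y)-2\eta\{f_\nu(\theta)-f_\nu(y)\}+\eta^2|h_\nu(\theta)|^2.\tag{5}$$

In Euclidean space, (5) is an identity. Comparison geometry gives it with the last term multiplied by $\kappa\rho(\theta,y)\coth\{\kappa\rho(\theta,y)\}$ (Zhang and Sra, 2016), and this unbounded factor is what forces localization. Theorem 2 removes it, under a condition which does not involve $\theta$.

If $\nu$ is a Dirac measure and $\eta\le1$, then (5) is the CAT(0) inequality used by Sturm (2003). On any Hadamard manifold, it gives $\mathbb E[\rho^2(\theta_1,\theta^\star)]\le(1-\eta)^2\rho^2(\theta_0,\theta^\star)+\eta^2\sigma^2$ for $b=1$. Theorem 2 leads to the following counterpart for mini-batches.

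**Theorem 3.** *Assume A2 and MD1. There is a universal constant $c>0$ such that (3) holds for all $\theta_0\in\Theta$ and $n\in\mathbb N$, in each of the following cases.*

*(a) $1\le b\le\infty$, $\pi$ is supported in the closed ball $\overline{\mathrm B}(\theta^\star,R)$, and $\eta\le[6(1+\kappa R)]^{-1}$.*

*(b) $1\le b\le\infty$, $\int e^{\rho(x,\theta^\star)/s}\pi(\mathrm dx)\le2$ for some $s>0$, and $\eta\le c\,[(1+\kappa s)\log(2+\kappa s)]^{-1}$.*

*(c) $1\le b<\infty$ and $\eta\le c\,(1+\kappa\sigma)^{-2}\,b^{-1/2}\log(1+b)$.*

In Euclidean space, the contraction factor is $(1-\eta)^2$ and the stationary error is $\eta\sigma^2/\{(2-\eta)b\}$. So (3) loses at most a factor two in the exponent and in the variance term. For $b=\infty$, it shows that the distance to $\theta^\star$ decreases at every step, for the stated step-sizes. Martínez-Rubio et al. (2024) observed such monotonicity numerically.

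### 3.2 Sharpness of the Step-Size

The order of the step-size in (a) cannot be improved. Take $b=\infty$, and $\pi$ uniform on two points at distance $2R$ in the hyperbolic plane of curvature $-1$. The differential of $T^\eta_\pi$ at $\theta^\star$ has the eigenvalue $1-\eta R\coth R$, so (3) fails when $\eta R\coth R>2$.

In (c), a larger batch requires a smaller step. This is also unavoidable.

**Proposition 4.** *Let $\Theta$ be the hyperbolic plane of curvature $-1$. There are constants $C,b_0$ such that, for any finite $b\ge b_0$, there exist $\pi$ with $\sigma=1$ and $\theta_0\in\Theta$ for which (3) fails at $n=1$, for all $\eta\in[Cb^{-1/2}\log b,\,1]$.*

The reason is that a large batch is likely to contain an outlier. The outlier deflects the step by an angle which is only polynomially small in $b$, and negative curvature amplifies this angle exponentially. We do not claim that the logarithm in (b), or the power of $1+\kappa\sigma$ in (c), is optimal. The proofs for this section are in Appendix C.

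## 4 THE STABILITY RANGE ON SYMMETRIC SPACES

For step-sizes beyond those of Theorem 3, we rely on a geometric fact: in any normal chart of a symmetric space, the convex hull of a geodesic ball lies in a ball of comparable radius.

**Proposition 5.** *Assume A2. There exists $C_\Theta\ge1$ such that, for any $\theta,y\in\Theta$, $R>0$ and $\nu$ supported in $\overline{\mathrm B}(y,R)$,*
$$\rho(T^1_\nu(\theta),y)\le C_\Theta R .$$
*For $\mathrm{Sym}^+_d$, one can take $C_\Theta=12d^{5/2}$.*

The constant now depends on the dimension, but still not on $\theta$. This is enough to identify the stability range.

**Theorem 6.** *Assume A2 and MD1, that $\pi$ is not a Dirac measure, and that $b<\infty$. Then $Q_\eta$ has a stationary distribution with finite second moment if and only if $\eta<2$. In that case,*
$$\rho(\theta_{n+1},\theta^\star)\le|1-\eta|\,\rho(\theta_n,\theta^\star)+C_\Theta\,\eta\max_{k\le b}\rho(X_{n+1}^{(k)},\theta^\star).\tag{6}$$
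*If moreover $\pi$ has a positive density, the stationary distribution is unique, and the chain is $V$-uniformly geometrically ergodic for $V=1+\rho^2(\cdot,\theta^\star)$.*

The proofs are in Appendix D. By Theorem 1, neither Theorem 3 nor Theorem 6 remains true with A1 in place of A2.

## A Supplementary notation

Assume A1. For $v,w\in\mathrm T_\theta\Theta$, define the excess
$$\mathcal E(v,w)=\rho^2(\mathrm{Exp}_\theta v,\mathrm{Exp}_\theta w)-|v-w|^2 .$$
We use the following standard facts. The Hessian of $\rho^2(\cdot,y)/2$ has its eigenvalues in $[1,1+\kappa\rho(\cdot,y)]$. For $t\in[0,1]$,
$$0\le\mathcal E(v,tw)\le t\,\mathcal E(v,w),\qquad\rho(\mathrm{Exp}_\theta tv,\mathrm{Exp}_\theta tw)\le t\,\rho(\mathrm{Exp}_\theta v,\mathrm{Exp}_\theta w).\tag{7}$$
These are forms of the CAT(0) inequality (Sturm, 2003). The distance bound of Zhang and Sra (2016) states that $\mathcal E(v,w)\le\{\kappa|w|\coth(\kappa|w|)-1\}|v|^2$. Together with the triangle inequality, it gives
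$$\mathcal E(v,w)\le\min\{4|v||w|,\ \kappa^2|v|^2|w|^2/3\}.\tag{8}$$
Finally, $f_\pi$ is strongly convex, so that
$$f_\pi(\theta)-f_\pi(\theta^\star)\ge\rho^2(\theta,\theta^\star)/2,\qquad\rho(\theta,\theta^\star)\le|h_\pi(\theta)|\le\rho(\theta,\theta^\star)+\sigma,\tag{9}$$
where the last bound follows from the triangle inequality.

## B Proofs of Section 2

### B.1 The manifold

Use coordinates $(r,u,z)$ on $\mathbb R^{10}$, where $r,u\in\mathbb R$ and $z=(z_1,\dots,z_4)\in\mathbb C^4$. The metric $\mathrm dr^2+e^{2r}\mathrm du^2$ makes the $(r,u)$-plane a hyperbolic plane. Its orthonormal frame $(\partial_r,Y)$, where $Y=e^{-r}\partial_u$, has constant connection coefficients.

Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For $\epsilon>0$, define real functions $W_1,\dots,W_4$ of $(r,u)$, which vanish for $r\le1$, by
$$W_1+\mathrm iW_2=\epsilon r^{-6}\sum_{m\ge2,\ m\text{ even}}\chi(r-m)\exp(\mathrm ie^mu),$$
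and by the same formula for $W_3+\mathrm iW_4$, with $m$ odd. At any point, each sum has at most one non-zero term. Also, $Y\exp(\mathrm ie^mu)=\mathrm ie^{m-r}\exp(\mathrm ie^mu)$. Hence each iterated derivative of $W_j$ along $\partial_r$ and $Y$ is $O(\epsilon r^{-6})$. Taking for $m$ an integer nearest to $r$, we also get
$$\max_j|YW_j|\ge\epsilon r^{-6}/3\qquad\text{for }r\ge2.\tag{10}$$

Set $F_0=r+(1+r^2)^{1/2}$, $U_j=F_0^{-2}+\partial_rW_j$ and $F_j=U_j^{-1/2}$. Let $\Theta$ be $\mathbb R^{10}$ with the metric
$$\mathrm dr^2+e^{2r}\mathrm du^2+\sum_{j=1}^4F_j^2\,|\mathrm dz_j|^2 .$$

**Lemma 7.** *For $\epsilon$ small enough, $F_0/2\le F_j\le2F_0$, $\partial_rF_j>0$, and $\Theta$ satisfies A1.*

*Proof.* We have $F_0'=F_0(1+r^2)^{-1/2}$. In the frame $(\partial_r,Y)$,
$$\mathrm{Hess}\,F_0=\mathrm{diag}\big((1+r^2)^{-3/2},\,F_0'\big).$$
The difference $F_j-F_0=F_0\{(1+F_0^2\partial_rW_j)^{-1/2}-1\}$ vanishes for $r\le1$. For $r\geq 1$, it is $O(\epsilon r^{-3})$, as are its gradient and Hessian. So, for small $\epsilon$, the first two claims hold, $F_j$ is convex, and $\langle\mathrm{grad}F_j,\mathrm{grad}F_l\rangle>0$ for all $j,l$. Since $1/F_0\le2(1+r^2)^{1/2}$, both $\mathrm{grad}F_j/F_j$ and $\mathrm{Hess}F_j/F_j$ are bounded.

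By the warped product formulas (Bishop and O'Neill, 1969), the curvature operator of $\Theta$ is block diagonal. With the sign convention of sectional curvature, its blocks are:

- $-1$, on the base plane;
- $-\mathrm{Hess}F_j/F_j$, on products of base vectors with a fixed $z_j$-direction;
- $-\langle\mathrm{grad}F_j,\mathrm{grad}F_l\rangle/(F_jF_l)$, on products of a $z_j$-direction with a $z_l$-direction, including $j=l$.

All of them are non-positive and bounded. Finally, a Cauchy sequence projects into a compact subset of the base, over which the metric is equivalent to the Euclidean one. Hence $\Theta$ is complete. ∎

Fix such an $\epsilon$, and let $\pi$ be the standard Gaussian distribution in these coordinates. The slice $r=0$ carries the Euclidean metric, so $\rho(0,(r,u,z))\le|r|+|u|+|z|$. Thus $\pi$ has the integrability required in Theorem 1.

### B.2 Geodesics which turn around

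Along a geodesic, the momenta $p_j=F_j^2\dot z_j$ are constant. With $\xi=e^r\dot u$, the squared speed is $\dot r^2+\xi^2+\sum_j|p_j|^2U_j$. The remaining geodesic equations are
$$\ddot r=\xi^2-\tfrac12\sum_j|p_j|^2\partial_rU_j\ \ge\ \xi^2,\qquad\dot\xi=-\dot r\xi-\tfrac12\sum_j|p_j|^2\,YU_j .\tag{11}$$
Define
$$\zeta=\xi-\tfrac12\sum_j|p_j|^2\,YW_j .$$
The equation $\zeta=0$ approximates the curved sheet described in Section 2. Since $\partial_r(YW_j)=YU_j-YW_j$, (11) gives
$$\dot\zeta=-\dot r\zeta-\tfrac12\sum_j|p_j|^2\{(1+\dot r)\,YU_j+\xi\,Y^2W_j\}.\tag{12}$$

**Lemma 8.** *Let $N$ be large enough. Suppose a geodesic satisfies $r(0)=N$, $\dot r(0)=-1$, $\max_j|p_j|\le\log^2N$ and $|\zeta(0)|\ge N^{-7}$. Then, for all $t\ge0$,*
$$r(t)\ge N+(1-1/N)\,t-31\log N .$$

*Proof.* By (11), $\dot r$ is non-decreasing, so $r(t)\ge N-t$. The speed is at least $1$. Hence, as long as $r\ge N/2$,
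$$\dot r^2+\xi^2\ge1-\omega,\qquad\text{where }\omega=CN^{-2}\log^4N.\tag{13}$$

Let $t_0$ be the first time at which $\dot r\ge-3/4$. We claim that $t_0\le15\log N$. Suppose not. On $[0,15\log N]$, we then have
$$0\le1+\dot r\le1-\dot r^2\le\min(1,\xi^2+\omega)\le|\xi|+\omega,\qquad|\xi-\zeta|\le CN^{-6}\log^4N .$$
Since $YU_j=Y\partial_rW_j$, (12) yields
$$|\dot\zeta+\dot r\zeta|\le CN^{-6}(\log^4N)\,|\zeta|+CN^{-8}\log^8N .$$
The right-hand side is at most $|\zeta|/4$ whenever $|\zeta|\ge N^{-7}$. As $-\dot r\ge3/4$, it follows that $|\zeta(t)|\ge N^{-7}e^{t/2}$. Therefore $|\xi|\ge1/2$, and so $\ddot r\ge1/4$, on $[14\log N,15\log N]$. This contradicts $\dot r\in[-1,-3/4]$, and proves the claim.

Put $c=1-1/N$. For $t\ge t_0$, and as long as $r\ge N/2$, (11) and (13) give $\ddot r\ge c^2-\dot r^2$. By comparison with the Riccati equation, $\dot r(t)\ge c\tanh\{c(t-t_0)-2\}$. Integrating gives
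$$r(t)\ge N+ct-2t_0-5 ,$$
which also holds for $t\le t_0$. In particular, $r$ never reaches $N/2$, so the bound is valid at all times. ∎

### B.3 Proof of Theorem 1

Fix $\eta>0$ and $2\le b<\infty$. In this subsection, constants may depend on both.

**Lemma 9.** *Let $\theta_0=(N,u,z)$, with $|u|+|z|\le2$ and $N$ large enough. With probability at least $1-N^{-1/6}$, the point $\theta_1=(r',u',z')$ satisfies*
$$r'\ge(1+\eta/2)N,\qquad|u'-u|+|z'-z|\le N^{-1/2}.$$

*Proof.* Write the $k$-th sample as $\big(r_k,u_k,(z_j+s_{kj}e^{\mathrm i\phi_{kj}})_{j\le4}\big)$, with $s_{kj}\ge0$. Let $\mathcal G$ be the $\sigma$-field generated by all the $r_k,u_k,s_{kj}$. Outside an event of probability $O(N^{-2/5})$,
$$|r_k|,|u_k|\le\log N,\qquad N^{-1/5}\le s_{kj}\le\log N\qquad\text{for all }k,j .$$
We condition on $\mathcal G$ and assume these bounds. The angles $\phi_{kj}$ are then independent. Their log-densities are $(2\log N)$-Lipschitz, so their densities are at most $C\log N$.

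*The geodesics to the samples.* Let $\gamma_k:[0,1]\to\Theta$ be the geodesic from $\theta_0$ to the $k$-th sample, and $\ell_k$ its length. Rotations of the $j$-th plane about $z_j$ are isometries fixing $\theta_0$. Hence $\ell_k$ and the $(r,u)$-components of $\gamma_k$ are $\mathcal G$-measurable. The momenta of $\gamma_k$ are
$$P_{kj}=s_{kj}e^{\mathrm i\phi_{kj}}\Big/\int_0^1U_j(\gamma_k(t))\,\mathrm dt .$$
A path through the slice $r=0$ shows that $\ell_k\le N+C\log N$. Since $r$ is convex along $\gamma_k$,
$$-\ell_k\le\mathrm dr(\dot\gamma_k(0))\le r_k-N\le-N+\log N.\tag{14}$$
Evaluating the speed at $t=1$ gives $|P_{kj}|\le2F_0(r_k)\ell_k\le CN\log N$. Since $r(\gamma_k(t))\ge N-\ell_kt$ and $F_0$ is increasing,
$$\int_0^1U_j(\gamma_k(t))\,\mathrm dt\le\frac4{\ell_k}\int_{N-\ell_k}^\infty F_0^{-2}(r)\,\mathrm dr\le CN^{-1}\log^3N .$$

*The averaged geodesic.* Let $\hat h=b^{-1}\sum_k\dot\gamma_k(0)$ and $\lambda=-\mathrm dr(\hat h)$. Then $\lambda$ is $\mathcal G$-measurable, and $\lambda=N+O(\log N)$ by (14). The geodesic with initial velocity $\hat h/\lambda$ reaches $\theta_1$ at time $\eta\lambda$. Its speed is at most $2$, $\dot r(0)=-1$, and $\xi(0)$ is $\mathcal G$-measurable. Momenta are linear in the velocity, so
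$$p_j=\sum_{k=1}^b\alpha_{kj}e^{\mathrm i\phi_{kj}},\qquad\frac{N^{-1/5}}{C\log^3N}\le\alpha_{kj}\le C\log N,$$
where the $\alpha_{kj}=|P_{kj}|/(b\lambda)$ are $\mathcal G$-measurable.

*The value $\zeta(0)$ is rarely small.* By (10), choose $j$ such that $|YW_j(\theta_0)|\ge\epsilon N^{-6}/3$, and condition also on the angles in the other three planes. The event $|\zeta(0)|<N^{-7}$ then confines $|p_j|^2$ to a fixed interval of length $C/N$.

Write $p_j=\alpha_{1j}e^{\mathrm i\phi_{1j}}+w$. As $b\ge2$, we may integrate over $\phi_{2j}$, and find that $|w|\le N^{-2/5}$ has probability at most $CN^{-1/5}\log^4N$. Now fix $w$ with $|w|>N^{-2/5}$. Since
$$|p_j|^2=\alpha_{1j}^2+|w|^2+2\alpha_{1j}|w|\cos(\phi_{1j}-\arg w),$$
the cosine is confined to an interval of length $CN^{-2/5}\log^3N$. This confines $\phi_{1j}$ to a set of measure at most $CN^{-1/5}\log^{3/2}N$. For large $N$, all the exceptional events together have probability at most $N^{-1/6}$.

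*Conclusion.* Outside these events, Lemma 8 applies. It gives $r'\ge(1+\eta)N-O(\log N)$, and $r(t)\ge(N+t)/2$ for all $t\geq 0$. Integrating $|\dot u|\le2e^{-r}$ and $|\dot z_j|=|p_j|U_j\le Cr^{-2}\log N$, we obtain $|u'-u|+|z'-z|\le CN^{-1}\log N$. ∎

*Proof of Theorem 1.* Take $N_1$ so large that Lemma 9 applies for $N\ge N_1$, and that $\sum_{n\ge0}\{(1+\eta/2)^nN_1\}^{-1/6}\le1/2$. Define
$$\mathsf T=\{r>N_1,\ |u|+|z|<1\},\qquad\mathsf E=\{\rho(\theta_n,\theta^\star)\to\infty\}.$$
Start the chain in $\mathsf T$. As long as the conclusion of Lemma 9 has held at each step, $r$ has grown geometrically and $|u|+|z|\le2$, so the lemma applies again. A union bound gives $\mathbb P_\theta(\mathsf E)\ge1/2$ for $\theta\in\mathsf T$.

It follows that $\mathbb P_\theta(\mathsf E)\ge Q_\eta(\theta,\mathsf T)/2$ for every $\theta\in\Theta$. This lower bound is positive, because $\pi$ has full support and $\mathrm{Exp}_\theta$ is a diffeomorphism. It is lower semicontinuous in $\theta$, because $\mathsf T$ is open. Hence $\mathbb P_\theta(\mathsf E)$ is bounded away from $0$ on compact sets.

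By the Markov property and Lévy's zero-one law, $\mathbb P_{\theta_n}(\mathsf E)\to\mathbb 1_{\mathsf E}$ almost surely. Outside $\mathsf E$, a subsequence of $(\theta_n)$ stays in a compact set, so the limit cannot be $0$. Therefore $\mathsf E$ has probability one. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 2

The proof expresses the excess through the angular momentum about $y$, which is linear in the velocity and conserved along geodesics.

We first recall the structure of $\Theta$ (Eberlein, 1996, Chapter 2). Write $\Theta=G/K$, where $K$ is the stabilizer of $y$, and $G$ is the product of a semisimple group with the translations of the Euclidean factor. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition. The metric on $\mathfrak p=\mathrm T_y\Theta$ extends to an $\mathrm{Ad}(K)$-invariant inner product on $\mathfrak g$, with $\mathfrak k\perp\mathfrak p$. For $Z\in\mathfrak p$, the operator $\mathrm{ad}Z$ is symmetric and exchanges $\mathfrak k$ and $\mathfrak p$. The Jacobi operator in the direction $Z$ is $-(\mathrm{ad}Z)^2$, so A1 gives $\|\mathrm{ad}Z\|\le\kappa|Z|$.

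For $z=e^Zy$ with $Z\in\mathfrak p$, put $D_z=\mathrm{ad}Z$. Any $v\in\mathrm T_z\Theta$ can be written $v=g_*W$, with $gy=z$ and $W\in\mathfrak p$. The element $\mathrm{Ad}(g)W$ does not depend on the choice of $g$, and we let $J(v)$ be its $\mathfrak k$-component. The map $J$ is linear on each tangent space. It is constant along the geodesic $ge^{tW}y$, since $\mathrm{Ad}(ge^{tW})W=\mathrm{Ad}(g)W$.

Finally, define the even function
$$\varphi(s)=\frac{s\coth s-1}{\sinh^2s}=\int_0^1\frac{2t^2\,\mathrm dt}{1+t^2+(1-t^2)\cosh2s}.\tag{15}$$
The second expression follows from $s\coth s=\int_0^1(1-t^2\tanh^2s)^{-1}\mathrm dt$. It shows that $\varphi$ is positive and decreasing on $\mathbb R_+$. Let $q_z(\mu)=\langle\mu,\varphi(D_z)\mu\rangle$, a positive quadratic form on $\mathfrak k$.

**Lemma 10.** *Assume A2.*

*(a) Let $\theta\in\Theta$, $a=\mathrm{Exp}_\theta^{-1}(y)$ and $v\in\mathrm T_\theta\Theta$. For $t\ge0$,*
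$$\mathcal E(tv,a)=2\int_0^t(t-s)\,q_{\mathrm{Exp}_\theta(sv)}(J(v))\,\mathrm ds .$$

*(b) For any $z,z'\in\Theta$, $q_z\le e^{2\kappa\rho(z,z')}q_{z'}$.*

Part (b) is in the spirit of the self-concordance of the squared distance proved by Hirai et al. (2023). It concerns only the non-Euclidean part of the Hessian, and compares tangent spaces through $J$ instead of parallel transport.

*Proof.* (a) Let $w=(e^Z)_*W\in\mathrm T_z\Theta$. Then $J(w)$ is the $\mathfrak k$-component of $e^{D_z}W$, namely $\sinh(D_z)W$. Along the geodesic from $y$ to $z$, the Jacobi equation has constant coefficients in a parallel frame. Solving it gives
$$\tfrac12\mathrm{Hess}\,\rho^2(\cdot,y)(w,w)=\langle W,D_z\coth(D_z)W\rangle=|w|^2+q_z(J(w)).$$
Since $J$ is conserved, the second derivative of $t\mapsto\mathcal E(tv,a)$ is $2q_{\mathrm{Exp}_\theta(tv)}(J(v))$. This function and its first derivative vanish at $0$, so Taylor's formula proves (a).

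(b) Let $M_z$ be the restriction of $\cosh(2D_z)$ to $\mathfrak k$. For $\mu\in\mathfrak k$ and any $g$ with $gy=z$,
$$\langle\mu,M_z\mu\rangle=|e^{-D_z}\mu|^2=|\mathrm{Ad}(g^{-1})\mu|^2 .$$
Write $z'=ge^Wy$, with $W\in\mathfrak p$ and $|W|=\rho(z,z')$. Since $\|e^{-\mathrm{ad}W}\|\le e^{\kappa|W|}$, we get $M_{z'}\le e^{2\kappa\rho(z,z')}M_z$. The same inequality then holds between the operators in the denominator of (15). Inversion reverses the order of positive operators, and integration gives (b). ∎

*Proof of Theorem 2.* Set $a=\mathrm{Exp}_\theta^{-1}(y)$, $v_x=\mathrm{Exp}_\theta^{-1}(x)$, $R_x=\rho(x,y)$ and $h=h_\nu(\theta)$. Let $\bar{\mathcal E}=\int\mathcal E(v_x,a)\,\nu(\mathrm dx)$. Expanding the squares shows that
$$\text{left side of (5)}-\text{right side of (5)}=\mathcal E(\eta h,a)-\eta\bar{\mathcal E}.\tag{16}$$
Let $y_t=\mathrm{Exp}_\theta(ta)$. Since $D_{y_t}=(1-t)D_\theta$, the form $q_{y_t}$ is non-decreasing in $t\in[0,1]$. Note also that (4) implies $\eta\le1/4$.

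*A lower bound on $\bar{\mathcal E}$.* By (7), $\rho(\mathrm{Exp}_\theta(tv_x),y_t)\le tR_x$. Lemma 10 then gives
$$\mathcal E(v_x,a)\ge2\,q_{y_\eta}(J(v_x))\int_\eta^1(1-t)e^{-2\kappa R_xt}\,\mathrm dt\ge\frac{(1-\eta)^2e^{-2\kappa\eta R_x}}{1+\kappa R_x}\,q_{y_\eta}(J(v_x)).$$
In the last step, we substituted $t=\eta+(1-\eta)s$ and used $\int_0^1(1-s)e^{-cs}\mathrm ds\ge1/(2+c)$ for $c\geq 0$, which is equivalent to $\tanh(c/2)\le c/2$.

Now $q_{y_\eta}^{1/2}\circ J$ is a seminorm on $\mathrm T_\theta\Theta$. By the triangle and Cauchy–Schwarz inequalities,
$$\eta\,q_{y_\eta}(J(h))\le(1-\eta)^{-2}\Lambda_\eta(\nu,y)\,\bar{\mathcal E}\le\tfrac49\bar{\mathcal E}.\tag{17}$$

*An upper bound on $\mathcal E(th,a)$.* For $t\in[0,\eta]$, let $\delta(t)=\rho(\mathrm{Exp}_\theta(th),y_t)$, which is non-decreasing by (7). Suppose that $\kappa\delta(t)\le\log(3/2)$. Then Lemma 10 and (17) give
$$\mathcal E(th,a)\le t^2e^{2\kappa\delta(t)}q_{y_\eta}(J(h))\le t\bar{\mathcal E}.\tag{18}$$
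By (7), (18) and Jensen's inequality, this implies
$$\delta(t)^2=t^2|h-a|^2+\mathcal E(th,ta)\le t^2\{|h-a|^2+\bar{\mathcal E}\}\le t^2\int R_x^2\,\nu(\mathrm dx).$$
Since $\Lambda_\eta(\nu,y)\ge2\kappa^2\eta^2\int R_x^2\,\nu(\mathrm dx)$, we obtain $\kappa\delta(t)\le8^{-1/2}<\log(3/2)$.

The continuous function $\kappa\delta$ starts at $0$, so it cannot reach $\log(3/2)$ on $[0,\eta]$. Therefore (18) holds at $t=\eta$, and (16) concludes the proof. ∎

### C.2 Proof of Theorem 3

Write $f=f_\pi$, $f^\star=f(\theta^\star)$, $h=h_\pi(\theta_0)$ and $\rho_n=\rho(\theta_n,\theta^\star)$.

**Lemma 11.** *Assume A1 and MD1. For any $\theta_0\in\Theta$, $|h|^2\le6(1+\kappa\sigma)\{f(\theta_0)-f^\star\}$.*

*Proof.* If $\rho_0\ge3\sigma/2$, then (9) gives $|h|^2\le3\rho_0^2\le6\{f(\theta_0)-f^\star\}$.

Otherwise $|h|\le5\sigma/2$. Put $L=3(1+\kappa\sigma)$. The geodesic $\mathrm{Exp}_{\theta_0}(th)$, $0\le t\le1/L$, has length at most $5/(6\kappa)$. Along it, the Hessian of $f$ is at most $1+\kappa(\sigma+3\sigma/2)+5/6\le L$. Hence $f^\star\le f(\theta_0)-|h|^2/(2L)$. ∎

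*Proof of Theorem 3.* Let $\hat h=h_{\hat\pi}(\theta_0)$, $a=\mathrm{Exp}^{-1}_{\theta_0}(\theta^\star)$ and $m=\int\rho(x,\theta^\star)\hat\pi(\mathrm dx)$. Define
$$\mathsf B=\{\Lambda_\eta(\hat\pi,\theta^\star)>1/4\},\qquad\beta=\mathbb E[(8+2\kappa^2\eta m^2)\mathbb 1_{\mathsf B}].$$
Neither depends on $\theta_0$. We first show that (3) follows from
$$6\eta(1+\kappa\sigma)\le1,\qquad\beta\le1/2 .\tag{19}$$

We have $|\hat h|\le\rho_0+m$. Use the first bound in (8) if $m\le\rho_0$, and the second one otherwise. This gives
$$\mathcal E(\eta\hat h,a)\le\eta\rho_0^2(8+2\kappa^2\eta m^2).$$
On $\mathsf B$, we insert this in (16). Outside $\mathsf B$, we apply Theorem 2. Since $\mathrm{Exp}^{-1}_{\theta_0}$ is $1$-Lipschitz, $\mathbb E|\hat h|^2\le|h|^2+\sigma^2/b$. Taking expectations,
$$\mathbb E[\rho_1^2]\le(1-\eta)\rho_0^2-2\eta\{f(\theta_0)-f^\star\}+\eta^2|h|^2+\eta\beta\rho_0^2+\eta^2\sigma^2/b .$$
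By Lemma 11, (9) and (19), each of $\eta^2|h|^2$ and $\eta\beta\rho_0^2$ is at most $\eta\{f(\theta_0)-f^\star\}$. Thus $\mathbb E[\rho_1^2]\le(1-\eta)\rho_0^2+\eta^2\sigma^2/b$, and (3) follows by induction.

It remains to check (19). The first condition holds in all three cases for small $c$, because $\sigma\le R$ in (a), $\sigma\le\sqrt2s$ in (b), and $\log(1+b)\le\sqrt b$ in (c). We turn to $\beta$, writing $\Lambda=\Lambda_\eta(\hat\pi,\theta^\star)$ and $C$ for universal constants.

(a) Here $\Lambda\le e^{1/3}/6<1/4$, so $\beta=0$.

(b) Let $S=1+\kappa s$ and $p=A\log(1+S)$, with $A\ge2$, so that $\eta pS\le cA$. Let $Z=\rho(X,\theta^\star)$, where $X\sim\pi$. Then $\|Z\|_{2p}\le Cps$. If $4cA\le1$, then also $\|e^{2\kappa\eta Z}\|_{2p}\le2$. By the Minkowski and Hölder inequalities,
$$\|\Lambda\|_p\le\eta\,\|1+\kappa Z\|_{2p}\,\|e^{2\kappa\eta Z}\|_{2p}\le CcA .$$
If $CcA\le1/(4e)$, Markov's inequality gives $\mathbb P(\mathsf B)\le e^{-p}$. By Cauchy–Schwarz, $\beta\le CS^2(1+S)^{-A/2}$. It suffices to choose $A$ large, and then $c$ small.

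(c) With probability at least $99/100$, all $b$ samples lie within distance $10\sigma\sqrt b$ of $\theta^\star$. On this event, $\Lambda\le\eta(1+\kappa m)(1+b)^{20c}$. For $c\le1/80$, Markov's inequality gives
$$\mathbb P(\mathsf B)\le\tfrac1{100}+4c\,b^{-1/2}(1+b)^{1/4}\log(1+b)\le\tfrac1{100}+Cc .$$
Moreover, $\kappa^2\eta\,\mathbb E[m^2]\le\kappa^2\eta\sigma^2\le c$. Hence $\beta\le8/100+Cc\le1/2$ for small $c$. ∎

### C.3 Proof of Proposition 4

Let $R=(b/6)^{1/2}$, and let $o$ be the midpoint of two points $x_\pm$ at distance $2R$. Take
$$\pi=(1-6/b)\,\delta_o+(3/b)(\delta_{x_+}+\delta_{x_-}),$$
so that $\theta^\star=o$ and $\sigma=1$. Choose $\theta_0$ such that $w=\mathrm{Exp}_{\theta_0}^{-1}(x_+)$ is a unit vector orthogonal to $a=\mathrm{Exp}^{-1}_{\theta_0}(o)$. Then $R-1\le\rho_0\le R$. In what follows, $b$ is large.

The angle at $o$ between $\theta_0$ and $x_+$ is acute, and has sine $\sinh1/\sinh R$. By the exterior angle theorem, the angle at $\theta_0$ between $o$ and $x_-$ is smaller. So $\mathrm{Exp}_{\theta_0}^{-1}(x_-)$ has a positive component along $a$. Its component along $w$ is at most $2R\sinh1/\sinh R\le1/(2b)$ in absolute value.

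Let $\mathsf G$ be the event that the batch contains $x_+$, and that at least half of its samples equal $o$. As $b\to\infty$, $\mathbb P(\mathsf G)\to1-e^{-3}>12/13$. We always have $|\hat h|\le2R\le3\rho_0$. On $\mathsf G$, we also have $|\hat h|\ge\rho_0/2$ and $\langle\hat h,w\rangle\ge1/(2b)$. Thus the angle $\alpha$ between $\hat h$ and $a$ satisfies $\sin\alpha\ge b^{-2}$.

Let $\ell=\eta|\hat h|$. The hyperbolic law of cosines gives
$$\cosh\rho_1\ge(1-\cos\alpha)\sinh\rho_0\sinh\ell .$$
If $\eta\ge Cb^{-1/2}\log b$ with $C$ large, it follows that, on $\mathsf G$,
$$\rho_1\ge\rho_0+\eta\rho_0/2-5\log b\ge(1+\eta/4)\rho_0 .$$
Outside $\mathsf G$, the triangle inequality gives $\rho_1\ge(1-3\eta)\rho_0$. Since $\mathbb P(\mathsf G)\ge12/13$, we get $\mathbb E[\rho_1]\ge\rho_0$. Therefore $\mathbb E[\rho_1^2]\ge\rho_0^2>(1-\eta)\rho_0^2+\eta/b$. ∎

## D Proofs of Section 4

### D.1 Proof of Proposition 5

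After rescaling the metrics of its de Rham factors, $\Theta$ is a totally geodesic submanifold of some $\mathrm{Sym}_d^+$ (Eberlein, 1996, Section 2.6). Such a rescaling preserves the exponential map, and changes distances by bounded factors. So we may assume that $\Theta=\mathrm{Sym}_d^+$ and, by homogeneity, that $\theta=\mathrm{Id}$. Then $T_\nu^1(\theta)=\exp\int\log x\,\nu(\mathrm dx)$.

The Thompson distance $\rho_\infty(x,y)=\|\log(y^{-1/2}xy^{-1/2})\|$, defined with the operator norm, satisfies $\rho_\infty\le\rho\le\sqrt d\,\rho_\infty$. It therefore suffices to prove that $\rho_\infty(T_\nu^1(\theta),y)\le12d^2R$. We use conjugation by exponential weights, an idea found in Combes and Thomas (1973) and, for differences of logarithms, in Araki (1973).

*Decay of the matrix entries.* Let $\tau=R/2$. Write $y=e^{2A}$, where $Ae_k=a_ke_k$ in an orthonormal basis, with $a_1\le\dots\le a_d$. Let $x=e^{2A'}$ be in the support of $\nu$, and set $B=A'-A$. We claim that
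$$|B_{jk}|\le4\tau(1+\Delta_{jk})e^{-\Delta_{jk}},\qquad\text{where }\Delta_{jk}=(|a_j-a_k|-2\tau)_+ .\tag{20}$$
We have $e^{-2\tau}y\le x\le e^{2\tau}y$, and the logarithm is operator monotone. So $\|B\|\le\tau$, which proves (20) when $\Delta_{jk}=0$.

For the other entries, let $M=y^{-1/2}xy^{-1/2}$. Then $(M+M^{-1})/2\le\cosh(2\tau)\,\mathrm{Id}$. The $k$-th diagonal entry of this inequality reads $\langle e_k,\cosh\{2(A'-a_k)\}e_k\rangle\le\cosh2\tau$. Equivalently,
$$|\sinh(A'-a_k)e_k|\le\sinh\tau,\qquad|\cosh(A'-a_k)e_k|\le\cosh\tau .$$
Now write
$$B_{jk}=\big\langle\cosh(A'-a_j)e_j,\ \psi(A')\sinh(A'-a_k)e_k\big\rangle,\qquad\psi(s)=\frac{s-a_k}{\sinh(s-a_k)\cosh(s-a_j)} .$$
Put $t=|s-a_k|$ and $g=|a_j-a_k|$. Since $t/\sinh t\le(1+2t)e^{-t}$,
$$0<\psi(s)\le2(1+2t)e^{-t-|t-g|}\le2(1+2g)e^{-g}.$$
Hence $|B_{jk}|\le\sinh(2\tau)(1+2g)e^{-g}$. As $g=2\tau+\Delta_{jk}$ and $e^{-2\tau}\sinh2\tau\le\min(2\tau,1/2)$, this proves (20).

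*Averaging.* The bound (20) also holds for $\bar B=\int B\,\mathrm d\nu$, and $T^1_\nu(\theta)=e^{2(A+\bar B)}$. Define a diagonal matrix $\hat A$ by
$$\hat a_1=a_1,\qquad\hat a_{k+1}-\hat a_k=(a_{k+1}-a_k-2\tau)_+ .$$
Then $\|A-\hat A\|\le2\tau d$ and $|\hat a_j-\hat a_k|\le\Delta_{jk}$. The matrix $P(s)=e^{s(A+\bar B)}e^{-s\hat A}$ solves
$$P'(s)=P(s)\{A-\hat A+e^{s\hat A}\bar Be^{-s\hat A}\},\qquad P(0)=\mathrm{Id}.$$
Apply Grönwall's lemma to $P$ and to $P^{-1}$. By (20),
$$\log\|P(1)^{\pm1}\|\le2\tau d+4\tau\sum_{j,k}(1+\Delta_{jk})\int_0^1e^{-(1-s)\Delta_{jk}}\,\mathrm ds\le2\tau d+8\tau d^2 .$$
Therefore
$$\rho_\infty(T^1_\nu(\theta),e^{2\hat A})=\|\log\{P(1)^\top P(1)\}\|\le4\tau d+16\tau d^2 .$$
Adding $\rho_\infty(e^{2\hat A},y)\le4\tau d$, we get a total of at most $24\tau d^2=12d^2R$. ∎

### D.2 Proof of Theorem 6

Let $R=\max_k\rho(X_1^{(k)},\theta^\star)$, and keep the notation $a,h,\hat h,\rho_n$ of Appendix C.2.

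Suppose first that $\eta\le1$. By (7), the map $x\mapsto\mathrm{Exp}_{\theta_0}\{\eta\,\mathrm{Exp}^{-1}_{\theta_0}(x)\}$ sends the batch into the ball of radius $\eta R$ centered at $\mathrm{Exp}_{\theta_0}(\eta a)$. Applying Proposition 5 to the image of $\hat\pi$ gives $\rho(\theta_1,\mathrm{Exp}_{\theta_0}(\eta a))\le C_\Theta\eta R$, and (6) follows. If $\eta\ge1$, then (6) follows from
$$\rho_1\le\rho(T^1_{\hat\pi}(\theta_0),\theta^\star)+(\eta-1)|\hat h|\le C_\Theta R+(\eta-1)(\rho_0+R)\le(\eta-1)\rho_0+C_\Theta\eta R .$$

Let $\eta<2$. Since $\mathbb E[R^2]\le b\sigma^2$, squaring (6) gives $Q_\eta V\le\lambda V+C$, for some $\lambda<1$ and $C<\infty$. The kernel is Feller, and $V$ has compact sublevel sets. The Krylov–Bogolyubov argument therefore provides a stationary distribution which integrates $V$.

If $\pi$ has a positive density, each $Q_\eta(\theta,\cdot)$ is equivalent to the Riemannian volume. The chain is then irreducible and aperiodic, and compact sets are petite (Meyn and Tweedie, 2009, Proposition 6.2.8). For such a chain, the drift inequality implies $V$-uniform geometric ergodicity (ibid., Theorem 16.0.1).

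Finally, let $\eta\ge2$. As $\pi$ is not a Dirac measure, $\hat h$ has positive variance. By (7) and (9), for every $\theta_0$,
$$\mathbb E[\rho_1^2]\ge\mathbb E|\eta\hat h-a|^2>|\eta h-a|^2\ge(\eta|h|-\rho_0)^2\ge\rho_0^2 .$$
Integrating this against a stationary distribution with finite second moment would give a contradiction. ∎
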